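\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem*{que*}{Question}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\reach}{\rightsquigarrow}

\begin{document}

\title{Passive Stabilization of Active Multi-port Networks by Periodic Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a linear active multi-port, described by a proper rational hybrid matrix without hidden modes, can be stabilized by a compensator that has no energy source. We first show that if any initially discharged passive compensator, however nonlinear or time varying, brings the network to rest from every initial state, then so does a linear, periodically switched one with a single storage element, at any prescribed exponential rate. We then relate the existence of such a compensator to the Hermitian part of the hybrid matrix on the vertical lines between the imaginary axis and the rightmost natural frequency of the resistively terminated network. One negative eigenvalue at some point of each line is necessary, four are sufficient, and three are in general not sufficient. For four or more copies of any such network, compensated jointly, this gives a necessary and sufficient condition, which can be checked in polynomial time for rational data. For a single tunnel diode we obtain the exact limit of passive stabilization. As the series resistance tends to zero it becomes $L<4R^2C$, against the classical $L<3R^2C$ for time invariant terminations.
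\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} active network draws energy from its bias supplies and can use that energy to oscillate. The designer prevents this by connecting a compensating network at its ports. Bakshi, Sule and Baghini \cite{bsb} described all linear time invariant (LTI) compensators that do so, by means of coprime factorization. Their compensators are in general active, so they need supplies and amplifiers of their own, and these raise the stability problem again. Circuits are normally compensated by passive elements, and the parametrization does not tell whether a passive solution exists. This leads to the following question.

\begin{que*}
\emph{Which active multi-ports can be stabilized by a passive network of any kind, and how complicated does that network have to be?}
\end{que*}

An ideal switch supplies no energy to the circuit, so the question includes switched networks. It turns out that linear switched networks can stabilize everything that passive networks of any kind can.

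\subsection{Stabilization problem for passive compensation}
Classical theory answers the opposite question. Desoer and Kuh \cite{dk,kr} determined the natural frequencies that a passive LTI embedding can \emph{create}. On removing all unstable natural frequencies there are results for particular devices, notably the bound of Smilen and Youla \cite{sy} for the tunnel diode. In scattering variables the general LTI problem asks for a stable stabilizing controller of norm at most one. The published general results known to us are sufficient conditions, such as those in \cite{go} and the frequency dependent passivity theorem of \cite{js}.

Periodic controllers are known to overcome several limitations of LTI control \cite{kpt}, but they are not required there to be passive. The theory of self-powered control \cite{ls} decides whether a given feedback law can run on energy taken from the plant. Dominance theory \cite{fs,mfs} shows that passivity on a shifted vertical line forces a fixed number of modes to dominate. This is the idea behind our necessary condition. We know of no earlier converse that produces a passive stabilizing compensator.

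Our results concern networks with a proper rational hybrid matrix and no hidden modes. They use an integer $\nu_*$, the activity index, defined in (\ref{index}) below.
\begin{enumerate}
\item Whenever passive stabilization is possible, one storage element with periodically switched couplings and damping achieves it (Theorem \ref{universal}). For a strictly proper admittance matrix, one capacitor, one resistor and switches are enough (Corollary \ref{switches}).
\item Passive stabilization is impossible if $\nu_*=0$ and possible if $\nu_*\ge4$ (Theorem \ref{main}). This settles the question for four or more copies of any network (Corollary \ref{copies}).
\item The number four cannot be lowered (Theorem \ref{sharp}). For $1\le\nu_*\le3$ we have no complete frequency domain test. We give a sufficient condition (Theorem \ref{path}), which is exact for the tunnel diode (Theorem \ref{diode}).
\end{enumerate}

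The mechanism is as follows. A passive compensator must pay for its action with energy taken from the network. While the response grows exponentially, energy stored earlier quickly becomes negligible. The growth rate must therefore be lowered through every intermediate value, and the network must deliver power at each of them. Switching allows the frequency of oscillation to jump on the way.

Three tools are borrowed. Routing energy into one storage element through a modulated coupling is the idea of the time variable transformer \cite{asn} and of energy routing in robotics \cite{ds}. Our use of recurrent states follows the theory of control sets \cite{ck}. The rank reduction in Theorem \ref{universal} is the argument familiar from synchronizing automata.

\subsection{Background on networks, modes and activity}
Consider an $n$-port with source vector $u$ and response vector $y$. At each port one of $u_i,y_i$ is the voltage and the other is the current, so $u^Ty$ is the power absorbed. Throughout, the hybrid matrix $T(s)=D+C(sI-A)^{-1}B$ is real, rational and proper, and
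\begin{equation}\label{net}
\dot x=Ax+Bu,\qquad y=Cx+Du
\end{equation}
is controllable and observable, of order $N\ge1$. A \emph{motion} is a real solution $(x,u)$ of (\ref{net}) with $u$ locally square integrable. By $k$ \emph{copies} of the network we mean the $kn$-port with hybrid matrix $\operatorname{diag}(T,\dots,T)$.

A \emph{mode} at $s\in\C$ is a complex pair $\mu=(x,u)$ with $sx=Ax+Bu$. With $y=Cx+Du$, put
\[
a(\mu)=\re (u^*y),\qquad b(\mu)=u^Ty .
\]
The mode is \emph{active} if $a(\mu)<0$. By controllability, $[\,sI-A,\ -B\,]$ has constant rank, so the orthogonal projection onto its kernel is continuous in $s$. Hence every mode belongs to a family of modes depending continuously on $s$, and the members near an active mode are active.

Fix a \emph{resistive termination} $u=-Ky$, where $K$ is real, $K+K^T>0$ and $I+DK$ is invertible. A suitable multiple of $I$ will do, and all results hold for every choice. The terminated network has state matrix
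\[
A_K=A-BK(I+DK)^{-1}C
\]
and is observable from $y$. Every eigenvector of $A_K$ therefore gives an active mode. Let $\alpha$ be the largest real part of an eigenvalue of $A_K$. Let $\mu_K$ be the mode of an eigenvector for such an eigenvalue, chosen real if the eigenvalue is real.

For real $\sigma$, let $\nu(\sigma)$ be the largest number of negative eigenvalues of $T(s)+T(s)^*$ as $s$ ranges over the line $\re s=\sigma$, poles excepted. By the continuity just noted, $\nu(\sigma)\ge1$ iff there is an active mode on this line. The \emph{activity index} is
\begin{equation}\label{index}
\nu_*=\min_{0\le\sigma\le\alpha}\nu(\sigma),
\end{equation}
with $\nu_*=\infty$ if $\alpha<0$.

We use the Kalman--Yakubovich--Popov (KYP) lemma in the following form \cite{wi,ra}. Let $Q(x,u)$ be a real quadratic form whose Hermitian extension is nonnegative on all modes with $\re s=\sigma$. Since $(A,B)$ is controllable, there is a real symmetric $P$ such that
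\begin{equation}\label{kyp}
x^TP\big((A-\sigma I)x+Bu\big)\le Q(x,u)\qquad\text{for all real }x,u .
\end{equation}
Eigenvalues of $A$ on the line cause no difficulty, since a preliminary state feedback removes them.

Section II defines passive stabilization and derives the structure of the compensator. Section III proves the frequency domain conditions and their sharpness. Section IV treats the tunnel diode, and Section V concludes.

\section{Stability and stabilization under passive compensation}
A passive compensator that starts with no stored energy cannot deliver net energy to the network. We take this as the only restriction.

\begin{problem}[Passive stabilization]\label{prob}
\emph{Determine whether, for every $x(0)$, there is a motion on $[0,\infty)$ such that
\begin{enumerate}
\item $\int_0^tu^Ty\,d\tau\le0$ for all $t\ge0$,
\item $x(t)\to0$ as $t\to\infty$.
\end{enumerate}
If so, the network is called \emph{passively stabilizable}.}
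\end{problem}

This admits nonlinear, time varying and distributed compensators, and even a different compensator for each initial condition. Since motions can be scaled, it is enough to consider small $x(0)$.

At the other extreme is the \emph{switched compensator}
\begin{equation}\label{comp}
u=m(t)\,\xi,\qquad \dot\xi=-m(t)^Ty-g(t)\,\xi ,
\end{equation}
where $\xi$ is scalar, and $m(t)\in\R^n$ and $g(t)\ge0$ are periodic step functions. It consists of a unit capacitor with voltage $\xi$, shunted by a conductance $g$. The capacitor is coupled to port $i$ by a transformer of ratio $m_i$ if $u_i$ is a voltage, and by a gyrator if $u_i$ is a current. The switching follows a fixed clock. This compensator is linear, and it is passive because
\begin{equation}\label{passive}
\tfrac{d}{dt}\big(\tfrac12\xi^2\big)=-u^Ty-g\xi^2 .
\end{equation}

\subsection{Stored energy and reachability}
A \emph{state} is a pair $p=(x,e)\in\R^N\times(0,\infty)$, in which $e$ stands for the energy held by the compensator. Along a motion starting from $p$, this energy is
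\[
E(t)=e-\int_0^tu^Ty\,d\tau .
\]
Write $(x,e)\reach(x',e')$ if there are $\tau>0$, $c>0$ and a motion on $[0,\tau]$ starting from $(x,e)$ such that
\[
E>0\ \text{ on }[0,\tau],\qquad x(\tau)=cx',\qquad E(\tau)>c^2e' .
\]
The relation is unchanged when either state is rescaled by $(x,e)\mapsto(cx,c^2e)$ with $c>0$.

Call $p$ \emph{quenchable} if $p\reach(0,1)$. This means that $x$ can be steered to zero while $E$ stays positive, and it is unaffected by a change of the sign of $x$. Call $p$ \emph{recurrent} if $p\reach p$. Two states are \emph{equivalent} if each reaches the other.

\begin{lem}\label{basic}
\emph{The relation $\reach$ is transitive and open. Moreover:
\begin{enumerate}
\item there is $\delta_0>0$ such that every state with $|x|^2<\delta_0e$ is quenchable,
\item all states in a connected set of recurrent states are equivalent.
\end{enumerate}}
\end{lem}

\begin{proof}
For transitivity, multiply the second motion by the constant $c$ of the first and concatenate. The surplus energy only increases $E$.

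For openness, keep $\tau$ and $c$ fixed. By controllability, small changes of $x$ and $x'$ can be met by a change of $u$ that is small in $L^2[0,\tau]$. This changes $E$ by a uniformly small amount, and the inequalities on $E$ are strict.

The zero motion with $c=1/2$ gives $(0,1)\reach(0,1)$, so openness and rescaling give 1). If $p\reach p$, then by openness any two states near $p$ are equivalent. The equivalence classes thus partition the recurrent states into open sets, which gives 2).
\end{proof}

\subsection{Structure of the stabilizing compensator}

\begin{thm}\label{universal}
\emph{For the network (\ref{net}) the following are equivalent.
\begin{enumerate}
\item The network is passively stabilizable.
\item Every state is quenchable.
\item For every $\gamma>0$ there is a switched compensator (\ref{comp}) for which all solutions $(x,\xi)$ of the interconnection are $O(e^{-\gamma t})$.
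\end{enumerate}}
\end{thm}

\begin{proof}
If 3) holds, take $\xi(0)=0$ and integrate (\ref{passive}) to obtain 1). If 1) holds, run the motion of Problem \ref{prob} from $(x,e)$. Then $E(t)\ge e$ and $x(t)\to0$, so Lemma \ref{basic} gives 2).

Assume 2). The interconnection is
\begin{equation}\label{loop}
\frac{d}{dt}\begin{bmatrix}x\\ \xi\end{bmatrix}
=\begin{bmatrix}A&Bm\\-m^TC&-m^TDm-g\end{bmatrix}
\begin{bmatrix}x\\ \xi\end{bmatrix}.
\end{equation}
Consider its transition matrices for step functions $m$ and $g\ge0$. Let $\mathcal G$ be the set of limits of sequences of such matrices whose time intervals have bounded lengths. It is closed under products. It contains the transition matrix for $g=0$ and any $m\in L^2[0,\tau]$, because $L^2$ convergence of $m$ gives $L^1$ convergence of the coefficients in (\ref{loop}). It also contains $\Pi=\operatorname{diag}(I_N,0)$, as one sees by taking $m=0$ and $g=i^2$ for a time $1/i$, with $i\to\infty$.

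We claim that every vector $(x,\xi)\ne0$ is annihilated by some element of $\mathcal G$.

Suppose first that $\xi=0$. By observability there is a constant $m$ with $m^TCe^{At}x\not\equiv0$. With this $m$ and $g=0$, the function $\xi(t)$ cannot vanish identically, for then $\dot\xi=-m^TCe^{At}x$ would vanish too. After applying one transition matrix we may therefore assume $\xi\neq0$.

By 2) there is a motion on some interval $[0,\tau]$ that starts from $(x,\xi^2/2)$, has $E>0$, and ends with $x(\tau)=0$. Put
\[
\xi(t)=\operatorname{sign}(\xi)\sqrt{2E(t)},\qquad m(t)=u(t)/\xi(t),\qquad g=0 .
\]
Then $m\in L^2[0,\tau]$ and $\dot\xi=-u^Ty/\xi=-m^Ty$, so $(x(t),\xi(t))$ solves (\ref{loop}). It ends at $(0,\xi(\tau))$, which $\Pi$ annihilates. This proves the claim.

Now take $\Phi\in\mathcal G$ of least rank. If $\Phi\ne0$, some $\Psi\in\mathcal G$ annihilates a nonzero vector in its range, and $\Psi\Phi$ has smaller rank. Hence $0\in\mathcal G$. There are thus switching patterns, of duration at most a fixed $\tau_0$, whose transition matrices have arbitrarily small norm. Choose one with norm below $e^{-\gamma\tau_0}$ and repeat it periodically. This gives 3).
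\end{proof}

When the ports have lead inductance, the transformers can be omitted.

\begin{cor}\label{switches}
\emph{Suppose that $T$ is a strictly proper admittance matrix and the network is passively stabilizable. Then any exponential decay rate can be obtained with one capacitor, one resistor and periodically operated ideal switches. At each instant the capacitor is isolated, or is across the resistor, or is across one port in either polarity. The other ports are short circuited.}
\end{cor}

\begin{proof}
Since $D=0$, the matrix in (\ref{loop}) is affine in $(m,g)$. Take the pattern constructed in Theorem \ref{universal}. For large $M$ and $G$, all its values lie in the convex hull of the points $(0,0)$, $(0,G)$ and $(\pm Me_i,0)$, where $e_i$ are the unit vectors of $\R^n$. By the Lie product formula, its transition matrix is a limit of transition matrices of patterns of the same duration that use only these points. The points describe the stated connections for a capacitance $1/M^2$ with voltage $M\xi$ and a conductance $G/M^2$.
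\end{proof}

\begin{remark}
The transition matrix over one period depends continuously on $(A,B,C,D)$. The same compensator therefore stabilizes all networks with nearby parameter values, in the spirit of the neighbourhood requirement of \cite{bsb}.
\end{remark}

\section{Multi-port stabilization in terms of the activity index}
By Theorem \ref{universal} it remains to decide whether every state is quenchable. We do this by passing between exponentially growing motions that supply their own energy.

\subsection{Stationary motions}
A motion on the whole time axis is \emph{stationary of rate} $\sigma>0$ if $e^{-\sigma t}(x(t),u(t))$ is a finite sum of terms $ve^{j\omega t}$ with real frequencies $\omega$, and for some $h>0$
\[
F(t):=-\int_{-\infty}^tu^Ty\,d\tau\ \ge\ h\qquad\text{for all }t\ge0 .
\]
We call $h$ a \emph{margin} and $(x(0),F(0)-h/2)$ the \emph{state} of the motion. By simultaneous Diophantine approximation there are \emph{return times} $t_i\to\infty$ with $e^{j\omega t_i}\to1$ for all frequencies $\omega$ that occur.

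\begin{lem}\label{capture}
\emph{Let $(\bar x,\bar u)$ be a stationary motion, with $F$ as above.
\begin{enumerate}
\item Let a motion on $[0,\infty)$ start from a state $p$ and have $E>0$. Suppose there are $t_i\to\infty$ and $c_i>0$ such that $c_i^{-1}(x,u)(t_i+\cdot)\to(\bar x,\bar u)$ uniformly on $[-1,0]$ and $\liminf c_i^{-2}E(t_i)\ge F(0)$. Then $p\reach(\bar x(0),e)$ whenever $0<e<F(0)$.
\item The state of $(\bar x,\bar u)$ is recurrent.
\end{enumerate}}
\end{lem}

\begin{proof}
Choose $\delta\in(0,1]$ with $F>0$ on $[-\delta,0]$. The hypotheses of 1) give
\[
c_i^{-2}E(t_i+t)\ge F(t)-o(1)
\]
uniformly on this interval. By controllability, a correction of the rescaled input on $[-\delta,0]$, of $L^2$ norm $o(1)$, moves the rescaled end point exactly to $\bar x(0)$. It changes the rescaled energy uniformly by $o(1)$. For large $i$ that energy stays positive and ends above $e$. This proves 1).

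For 2), run the stationary motion from its own state. Then $E(t)=F(t)-h/2>0$. Apply 1) with return times $t_i$ and $c_i=e^{\sigma t_i}$, for which $c_i^{-2}F(t_i)\to F(0)$.
\end{proof}

The margins of a stationary motion form an interval, so by Lemma \ref{basic} all choices give equivalent states. We call stationary motions equivalent, or quenchable, when their states are. Lemmas \ref{basic} and \ref{capture} give the following \emph{continuation principle}: if $x(0)$, $F(0)$ and a margin depend continuously on a parameter in a connected set, then all stationary motions of the family are equivalent.

For a mode $\mu$ at $s$, with $\sigma=\re s>0$, let $[\mu]$ denote the motion $\re(\mu e^{st})$. Its power is $\frac12a(\mu)e^{2\sigma t}+\frac12\re(b(\mu)e^{2st})$, and so
\begin{equation}\label{F}
F(t)=-\frac{a(\mu)}{4\sigma}e^{2\sigma t}-\re\Big(\frac{b(\mu)}{4s}e^{2st}\Big).
\end{equation}
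Hence $[\mu]$ is stationary, with margin $h(\mu)$, whenever
\begin{equation}\label{DK}
h(\mu):=-\frac14\Big(\frac{a(\mu)}{\sigma}+\frac{|b(\mu)|}{|s|}\Big)>0 .
\end{equation}
For nonreal $s$ this is the strict form of the activity condition of Desoer and Kuh \cite{dk,kr}. It holds for every active mode with $b(\mu)=0$. We call such a mode \emph{balanced}, since its power has no pulsating part.

The next lemma reduces Problem \ref{prob} to a single state.

\begin{lem}\label{one}
\emph{If $\alpha\le0$, the network is passively stabilizable. If $\alpha>0$, then $[\mu_K]$ is stationary, and the network is passively stabilizable iff $[\mu_K]$ is quenchable.}
\end{lem}

\begin{proof}
Under the termination $u=-Ky$ we have $u^Ty\le0$. By observability there is also $c>0$ such that
\begin{equation}\label{obs}
-\int_t^{t+1}u^Ty\,d\tau\ge c|x(t)|^2 .
\end{equation}

Let $\alpha\le0$ and apply the termination from any state. Then $x$ and $E$ grow at most polynomially. If $|x(t)|^2\ge\delta_0E(t)$ held for all $t$, then (\ref{obs}) would make $E$ grow exponentially. So the motion meets a quenchable state, and Theorem \ref{universal} applies.

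Let $\alpha>0$. Let $\mathcal V$ be the real span of the motions $[\mu]$, where $\mu$ ranges over the modes of eigenvectors of $A_K$ with $\re s=\alpha$. By (\ref{obs}), every nonzero element of $\mathcal V$ is stationary with margin $F(0)$. In particular $[\mu_K]$ is stationary, and the ``only if'' part follows from Theorem \ref{universal}.

Suppose that $[\mu_K]$ is quenchable. If $\dim\mathcal V\ge2$, then $\mathcal V\setminus\{0\}$ is connected, and all its elements are quenchable by continuation. If $\dim\mathcal V=1$, the same follows by rescaling and a change of sign.

Now start from any state. Inputs of small norm on $[0,1]$ keep $E>0$ and reach an open set of vectors $x$. We may therefore assume that $x$ has a nonzero component in a generalized eigenspace of $A_K$ with $\re s=\alpha$. Apply the termination. The Jordan form gives an integer $l\ge0$ and a nonzero $(\bar x,\bar u)\in\mathcal V$ such that
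\[
(x,u)(t)=t^l\big((\bar x,\bar u)(t)+o(e^{\alpha t})\big).
\]
Take return times $t_i$ of $(\bar x,\bar u)$ and put $c_i=t_i^le^{\alpha t_i}$. Then $c_i^{-1}(x,u)(t_i+\cdot)\to(\bar x,\bar u)$ uniformly on compact intervals. Since $u^Ty\le0$, for each $\tau>0$ we have
\[
\liminf c_i^{-2}E(t_i)\ge-\int_{-\tau}^0\bar u^T\bar y\,dt ,
\]
and the right side tends to $F(0)$ as $\tau\to\infty$. By Lemma \ref{capture}, the initial state reaches the state of $(\bar x,\bar u)$, which is quenchable. Theorem \ref{universal} completes the proof.
\end{proof}

Four negative eigenvalues leave enough room to change the frequency of oscillation at a fixed growth rate.

\begin{lem}\label{hop}
\emph{If $\sigma>0$ and $\nu(\sigma)\ge4$, then there is a balanced mode with $\re s=\sigma$, and all stationary motions of rate $\sigma$ of the form $[\mu]$ are equivalent.}
\end{lem}

\begin{proof}
Choose $s'$ with $\re s'=\sigma$ and a four dimensional complex space $Z$ of modes at $s'$ on which $a$ is negative definite. The balanced modes in $Z$ form the set
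\[
Z_0=\{\mu'\in Z\setminus\{0\}:b(\mu')=0\}.
\]
This set is nonempty and connected. Indeed, any two of its points, viewed in the projective space of $Z$, lie in a projective plane. There $b=0$ defines a smooth complex conic, one line, two meeting lines or the whole plane, and each of these is connected. So is the group of nonzero complex scalars. By continuation, all $[\mu']$ with $\mu'\in Z_0$ are equivalent.

Let $\mu=(x,u)$ be any mode at a point $s$ of the same line such that $[\mu]$ is stationary. When $[\mu]$ and $[\mu']$ are added, the cross term in the power is
\[
\tfrac12\re\big((u^Ty'+y^Tu')e^{(s+s')t}\big)
+\tfrac12\re\big((u^*y'+y^*u')e^{(\bar s+s')t}\big).
\]
Both coefficients are complex linear in $\mu'$. They vanish on a subspace of $Z$ of dimension at least two, and on that subspace the quadratic form $b$ has a nontrivial zero. Thus some $\mu'\in Z_0$ makes the cross term vanish identically.

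For $0\le\theta\le\pi/2$, the motion $\cos\theta\,[\mu]+\sin\theta\,[\mu']$ then has
\[
F=\cos^2\!\theta\,F_\mu+\sin^2\!\theta\,F_{\mu'},
\]
where $F_\mu$ and $F_{\mu'}$ belong to the two summands. It is stationary, with the smaller of their margins. By continuation, $[\mu]$ is equivalent to $[\mu']$.
\end{proof}

\subsection{Frequency domain conditions for stabilization}

\begin{thm}\label{main}
\emph{Let the network (\ref{net}) have activity index $\nu_*$.
\begin{enumerate}
\item If $\nu_*=0$, it is not passively stabilizable.
\item If $\nu_*\ge4$, it is passively stabilizable, and a switched compensator (\ref{comp}) attains any prescribed exponential decay rate.
\end{enumerate}}
\end{thm}

\begin{proof}
Suppose $\nu(\sigma)=0$ with $0\le\sigma\le\alpha$. Since $\mu_K$ is active, $\sigma<\alpha$. Take $P$ from (\ref{kyp}) with $Q=u^Ty$. The Hermitian extension of (\ref{kyp}), evaluated at $\mu_K=(x,u)$, gives
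\[
(\alpha-\sigma)x^*Px\le a(\mu_K)<0 .
\]
Hence $V(x)=\frac12x^TPx$ is negative at some real $x_0$. Consider any motion from $x_0$ for which $E(t)=-\int_0^tu^Ty\,d\tau$ is nonnegative. By (\ref{kyp}),
\[
\tfrac{d}{dt}(V+E)\le2\sigma V\le2\sigma(V+E).
\]
Therefore $V(x(t))\le V(x(t))+E(t)\le V(x_0)e^{2\sigma t}$, and $x(t)$ does not tend to zero. This proves 1).

Suppose $\nu_*\ge4$. By Lemma \ref{one} we may assume $\alpha>0$. For $0<\sigma\le\alpha$, Lemma \ref{hop} places all stationary motions $[\mu]$ of rate $\sigma$ in one equivalence class $\mathcal C_\sigma$. A balanced mode at a point $s'$ with $\re s'=\sigma$ extends continuously to modes at $s'+\eta$, and these satisfy (\ref{DK}) for small real $\eta$. By continuation, $\mathcal C_\sigma$ is locally constant in $\sigma$. It is therefore constant on $(0,\alpha]$, and it contains $[\mu_K]$.

Since $\nu(0)\ge1$, there is an active mode at some $j\omega$, and by continuity we may take $\omega\ne0$. Extend it continuously to modes $\mu_\sigma$ at $\sigma+j\omega$. As $\sigma\downarrow0$ these modes stay bounded, while $h(\mu_\sigma)\to\infty$ by (\ref{DK}). The state of $[\mu_\sigma]$ has energy at least $h(\mu_\sigma)/2$, so by Lemma \ref{basic} it is quenchable for small $\sigma$. Thus $[\mu_K]$ is quenchable. Lemma \ref{one} and Theorem \ref{universal} give 2).
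\end{proof}

\begin{cor}\label{copies}
\emph{For the network (\ref{net}) the following are equivalent.
\begin{enumerate}
\item For some $k\ge1$, $k$ copies are passively stabilizable.
\item For every $k\ge4$, $k$ copies can be exponentially stabilized by one switched compensator (\ref{comp}).
\item Every line $\re s=\sigma$ with $0\le\sigma\le\alpha$ contains a point at which $T(s)+T(s)^*$ has a negative eigenvalue.
\end{enumerate}
If $A,B,C,D,K$ have rational entries, then $\nu_*$ can be computed, and these conditions decided, in polynomial time.}
\end{cor}

\begin{proof}
Terminate each copy by $K$. Then $k$ copies have the same $\alpha$ and have activity index $k\nu_*$. Condition 3) says that $\nu_*\ge1$, so the equivalence follows from Theorem \ref{main}.

For the last statement write $s=\sigma+j\omega$. The Hermitian matrix
\[
H=|\det(sI-A)|^2\big(T(s)+T(s)^*\big)
\]
is polynomial in $(\sigma,\omega)$ and vanishes at the poles. By Descartes' rule, which is exact for polynomials with only real roots, its inertia is determined by the signs of the coefficients of its characteristic polynomial. These coefficients can be computed in polynomial time by interpolation. Form a cylindrical algebraic decomposition of the plane, over the $\sigma$ axis, adapted to them, to $\sigma$, and to the real and imaginary parts of $\det(sI-A_K)$. With two variables this takes polynomial time \cite{bpr}. Both $\alpha$ and $\nu_*$ are read off from the signs on its cells.
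\end{proof}

When no jump in frequency is needed, a smaller index can suffice.

\begin{thm}\label{path}
\emph{Let $\alpha>0$. Suppose there is a continuous path of active modes $\mu_\theta$ at points $s_\theta$, $0\le\theta\le1$, with $\mu_0=\mu_K$, $\re s_\theta>0$ for $\theta<1$, and $\re s_1=0$. Suppose also that either
\begin{enumerate}
\item all $s_\theta$ and $\mu_\theta$ are real, or
\item $s_1\ne0$ and (\ref{DK}) holds for all $\theta<1$.
\end{enumerate}
Then the network is passively stabilizable.}
\end{thm}

\begin{proof}
By (\ref{F}), the motion $[\mu_\theta]$ is stationary for $\theta<1$. A margin is $-a(\mu_\theta)/(2s_\theta)$ in the first case and $h(\mu_\theta)$ in the second. By continuation these motions are equivalent. Their margins tend to infinity as $\theta\to1$ while the modes stay bounded, so they are quenchable by Lemma \ref{basic}. Now apply Lemma \ref{one}.
\end{proof}

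\subsection{Sharpness of the index four}
Consider the function
\[
T_0(p)=\frac{p^4+7p^3+8p^2+8p+8}{d(p)},\qquad d(p)=(p^2-p+1)(p^2+p+2),
\]
and put $q(p)=(p^2+1)(p^2+4)$. It has four simple poles, a conjugate pair on each of the lines $\re p=\pm\frac12$. Direct calculation gives
\begin{equation}\label{data}
\begin{gathered}
\re T_0(j\omega)=\Big|\frac{q(j\omega)}{d(j\omega)}\Big|^2,\\
T_0(j)=j,\qquad T_0(2j)=-4j,\qquad T_0'(j)=-13,\qquad T_0'(2j)=2 .
\end{gathered}
\end{equation}

\begin{thm}\label{sharp}
\emph{For all sufficiently small $\varepsilon>0$, the one-port $T_\varepsilon(s)=T_0(s-\frac14)-\varepsilon$ has the following property. For $k=1,2,3$, its $k$ copies have activity index $k$ and are not passively stabilizable. Four copies are passively stabilizable.}
\end{thm}

\begin{proof}
\emph{Step 1: the one-port has index one.} For $0\le c<1$, the open set $U_c=\{p:\re T_0(p)<c\}$ is bounded. By the minimum principle, each of its components has a pole on its boundary. Each pole is on the boundary of exactly one component, since $1/(T_0-c)$ is a local coordinate there.

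By (\ref{data}), $U_0$ misses the imaginary axis and contains $j+\eta$ and $2j-\eta$ for all small $\eta>0$. So it has a component that adjoins both $j$ and a pole with real part $\frac12$, and another that adjoins both $2j$ and a pole with real part $-\frac12$. For $0<\varepsilon<1$, these lie in components of $U_\varepsilon$ containing $j$ and $2j$ respectively. Those components and their conjugates account for all four poles, and hence for all of $U_\varepsilon$.

The projection of $U_\varepsilon$ on the real axis is therefore an interval containing $(-\frac12,0]$. For $T_\varepsilon$ it follows that $\{\sigma:\nu(\sigma)=1\}$ is an interval containing $0$. It also contains $\alpha$, because $\mu_K$ is active. Thus $\nu_*=1$ provided $\alpha\ge0$. This last inequality will follow from Lemma \ref{one} once we show that one copy is not passively stabilizable. The claim for four copies follows from Corollary \ref{copies}.

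\emph{Step 2: an energy identity.} Put $\sigma=\frac14$. Take a minimal realization of $T_0(s-\sigma)$ with output $y_0$, so that $T_\varepsilon$ has output $y=y_0-\varepsilon u$. Let $w=\Lambda x+u$ be the output with transfer function $(q/d)(s-\sigma)$. The eigenvalues of $A-B\Lambda$ are $\sigma\pm j$ and $\sigma\pm2j$.

By (\ref{data}), the Hermitian extension of $Q=uy_0-w^2$ vanishes on all modes with $\re s=\sigma$. Take $P$ from (\ref{kyp}). The difference of the two sides of (\ref{kyp}) is a nonnegative form that vanishes on these modes, and by controllability they span $\C^{5}$. So (\ref{kyp}) is an equality.

On the mode with $u=1$ at $s=\sigma+p$, this equality reads
\[
(\re p)\,x^*Px=\re T_0(p)-|q(p)/d(p)|^2 .
\]
Divide by $\re p$ and let $p$ tend horizontally to $j$ and to $2j$. For the modes $(x_1,1)$ at $\sigma+j$ and $(x_2,1)$ at $\sigma+2j$ we obtain
\begin{equation}\label{signs}
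x_1^*Px_1=-13,\qquad x_2^*Px_2=2 .
\end{equation}
For $k$ copies, let $V$ be the sum of $\frac12x^TPx$ over the copies, and put $W=V+E$. Along every motion of the copies of $T_\varepsilon$,
\begin{equation}\label{W}
\dot W=2\sigma W-2\sigma E-|w|^2+\varepsilon|u|^2 .
\end{equation}

\emph{Step 3: for $k\le3$, no nonzero motion has $V(x(0))=0$ together with $w=0$ and $u^Ty_0=0$ on $[0,1]$.} A motion with $w=0$ is determined by vectors $c_1,c_2\in\C^k$ through
\[
u=e^{\sigma t}\re\big(c_1e^{jt}+c_2e^{2jt}\big),\qquad
y_0=e^{\sigma t}\re\big(jc_1e^{jt}-4jc_2e^{2jt}\big).
\]
The coefficients of $e^{jt}$, $e^{2jt}$, $e^{3jt}$ and $e^{4jt}$ in $4e^{-2\sigma t}u^Ty_0$ are
\[
-5j\,c_1^*c_2,\qquad j\,c_1^Tc_1,\qquad-3j\,c_1^Tc_2,\qquad-4j\,c_2^Tc_2 .
\]
If they all vanish, then $\re c_1$, $\im c_1$, $\re c_2$, $\im c_2$ are mutually orthogonal and $|\re c_i|=|\im c_i|$. In $\R^k$ with $k\le3$, this forces one of $c_1,c_2$ to be zero. If $c_i$ is the other one, then $c_i^Tc_i=0$ gives
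\[
V(x(0))=\tfrac14|c_i|^2\,x_i^*Px_i .
\]
By (\ref{signs}), this vanishes only for the zero motion.

\emph{Step 4: for $k\le3$ and small $\varepsilon$, no motion with $E\ge0$ has $W(0)\le0<W(1)$.} Suppose such motions exist for a sequence $\varepsilon\to0$. Integrating (\ref{W}) gives
\[
|W(0)|+\int_0^1e^{-2\sigma t}\big(|w|^2+2\sigma E\big)dt<\varepsilon\|u\|^2 ,
\]
with norms taken in $L^2[0,1]$. In each copy, $u=w-\Lambda x$ and $\dot x=(A-B\Lambda)x+Bw$. Hence $\|u\|^2\le M_1(|x(0)|^2+\|w\|^2)$, and for small $\varepsilon$
\[
|W(0)|+\|w\|^2+\int_0^1E\,dt<M_2\,\varepsilon|x(0)|^2 ,
\]
where $M_1$ and $M_2$ do not depend on $\varepsilon$. In particular $x(0)\ne0$.

Rescale so that $|x(0)|=1$. Then $E(0)=W(0)-V(x(0))$ is bounded. Along a subsequence, $x$ and $E$ converge uniformly and $u$ converges in $L^2$. The limit is a nonzero motion with $w=0$, $E=0$ and $W(0)=0$. It satisfies $u^Ty_0=-\dot E=0$ and $V(x(0))=0$, contrary to Step 3.

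\emph{Step 5: conclusion.} By (\ref{signs}) there is a real $x$ with $V(x)<0$. The state $(x,-V(x))$ has $W=0$. Suppose it were quenchable, and extend the motion that steers it to zero by $u=0$. Then $W=E>0$ at all large integer times. On some interval between consecutive integers, $W$ would pass from a nonpositive to a positive value, contrary to Step 4. By Theorem \ref{universal}, $k\le3$ copies are not passively stabilizable.
\end{proof}

\section{Tunnel diode stabilization example}
The small signal model of a tunnel diode has a negative resistance $-R$ in parallel with a junction capacitance $C$, in series with a resistance $r$ and a lead inductance $L$. Here $R,C,L>0$ and $r\ge0$. Measure impedance in units of $R$ and time in units of $RC$. The impedance is then
\[
Z(s)=\rho+\ell s+\frac1{s-1},\qquad \rho=\frac rR,\qquad \ell=\frac L{R^2C},
\]
and the admittance $T=1/Z$ is strictly proper of order two. For LTI passive terminations and $0<\rho<1$, the bound of Smilen and Youla \cite{sy} is
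\begin{equation}\label{SY}
\ell<\frac{\theta^3}{(1+\theta^2)(\theta-\arctan\theta)},\qquad \theta=\sqrt{\frac{\rho}{1-\rho}} .
\end{equation}

\begin{thm}\label{diode}
\emph{A single tunnel diode, in this model, is passively stabilizable iff
\begin{equation}\label{limit}
\rho<1\qquad\text{and}\qquad \ell<\big(1+\sqrt{1-\rho}\,\big)^2 .
\end{equation}
In that case one capacitor, one resistor and periodically operated ideal switches stabilize it at any prescribed exponential rate.}
\end{thm}

\begin{proof}
Take $K=2$. The natural frequencies are the roots of $\ell s^2+(\rho+2-\ell)s-1-\rho$. One is negative, and the other, $\alpha$, lies in $(0,1)$. Next,
\[
\re Z(\sigma+j\omega)=\rho+\ell\sigma-\frac{1-\sigma}{(1-\sigma)^2+\omega^2},
\]
which for $\sigma<1$ is least at $\omega=0$. So for $0\le\sigma<1$ we have $\nu(\sigma)=1$ iff $Z(\sigma)<0$, that is, iff
\[
f(\sigma):=(\rho+\ell\sigma)(1-\sigma)<1 .
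\]
On $[\alpha,1)$ this holds automatically, because $Z\le-2$ there. Hence $\nu_*=1$ iff $f<1$ on $[0,1]$, and otherwise $\nu_*=0$.

The maximum of $f$ on $[0,1]$ is $\rho$ if $\ell\le\rho$, and $(\ell+\rho)^2/(4\ell)$ if $\ell>\rho$. In the second case it is below one iff $\rho<1$ and $|\sqrt\ell-1|<\sqrt{1-\rho}$. The lower bound on $\sqrt\ell$ is automatic, since $\sqrt\ell>\sqrt\rho\ge1-\sqrt{1-\rho}$. In both cases $\nu_*=1$ is therefore equivalent to (\ref{limit}).

If (\ref{limit}) fails, Theorem \ref{main} excludes passive stabilization. If it holds, the real modes with $y=1$ and $u=Z(\sigma)$, for $\sigma$ running from $\alpha$ to $0$, are active. Theorem \ref{path} and Corollary \ref{switches} then apply.
\end{proof}

As $\rho\to0$, the bound (\ref{SY}) tends to $3$ and the bound (\ref{limit}) tends to $4$. At $\rho=\frac12$ they are about $2.33$ and $2.91$. Between the two bounds, a commutated capacitor stabilizes a diode that no LTI passive network can stabilize. When (\ref{limit}) fails, Corollary \ref{copies} shows that no passive network stabilizes any number of copies of the diode.

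One, two or three diodes satisfying (\ref{limit}) form passively stabilizable networks of activity index one, two and three. Together with Theorem \ref{sharp}, this shows that Theorem \ref{main} says all that can be said in terms of $\nu_*$ alone.

\section{Conclusion}
For a linear multi-port with a proper rational hybrid matrix and no hidden modes, one periodically switched storage element achieves stabilization whenever any passive compensator does. A vertical line on which the network cannot deliver power, lying between the imaginary axis and the rightmost natural frequency of the terminated network, rules out every passive compensator. For four or more copies of a network this is the only obstruction, and four is the least number for which that is true.

Two matters remain open. For activity index one, two or three, Lemma \ref{one} reduces the problem exactly to steering one state to rest, but we have no finite test for this in general. Also, the proofs give no bounds on the switching rate, the period or the transient peak. Such bounds are needed to turn these existence results into a design method.

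\end{document}
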